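# Convex losses and the positive-part rule in estimation of normal means restricted to a convex set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\sim\mathcal N_p(\theta,I_p)$, where $\theta$ lies in a closed convex set with nonempty interior, and let $\delta^{\rm GB}$ be the posterior mean under the uniform prior on that set. Hartigan proved that its mean squared error is at most $p$. We show that its squared error is smaller than $\chi^2_p$ in the increasing convex order. On a convex cone, $\delta^{\rm GB}$ is therefore minimax under all nondecreasing convex functions of the squared error simultaneously.

We then treat the conjecture of Tsukuma and Kubokawa that, on a polyhedral convex cone, the shrinkage estimator $(1-a/\|\delta^{\rm GB}\|^2)\delta^{\rm GB}$ is dominated by its positive part. The conjecture is false, and in high dimensions it begins to fail when $p-a$ is of order $p^{4/5}$. If $p$ is sufficiently large and $a\ge p-c_0p^{4/5}$, which includes $a=p-2$, the positive part is better on every convex cone. If $0<\kappa<1$ and $\kappa p\le a\le p-C_\kappa p^{4/5}$, there are a polyhedral convex cone and a mean in it at which the positive part is strictly worse.

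*AMS subject classification:* primary 62C20, 62F30; secondary 62C10, 62C15, 60E15

*Keywords:* Convex order; Generalized Bayes estimator; James–Stein estimator; Minimaxity; Polyhedral convex cone; Positive-part estimator; Restricted parameters; Stein's method

## 1. Introduction

When normal means are known to satisfy inequalities, one would like to know how much of the unrestricted decision theory remains valid (see Marchand and Strawderman [14] for a review). For a half-line, Katz [13] and Farrell [8] established minimaxity of the generalized Bayes estimator against the uniform prior. Hartigan [11] proved that, under quadratic loss, this estimator improves on the observation for a convex restriction in any dimension. Fourdrinier et al. [9] carried his result over to predictive densities. Shrinkage in the manner of James and Stein [12] was applied to the restricted maximum likelihood estimator by Chang [7] and Sengupta and Sen [16], and to the generalized Bayes estimator by Tsukuma and Kubokawa [19]. The last paper is our starting point.

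We observe $X\sim\mathcal N_p(\theta,I_p)$ with $\theta\in\Theta$, and consider three increasingly special restrictions:

(C) $\Theta$ is a closed convex set with nonempty interior;

(K) $\Theta$ satisfies (C) and is a cone with vertex at the origin;

(P) $\Theta=\{\theta\mid R\theta\le0\}$ for a matrix $R$ of full row rank.

The positive orthant and the simple, tree and umbrella orders are of type (P). A set $\{\theta\mid R\theta\le\alpha\}$ reduces to (P) by a translation. With $\phi$ denoting the standard normal density, the generalized Bayes estimator is

$$
\delta^{\rm GB}(X)=\int_\Theta\xi\,\phi(X-\xi)\,d\xi\Big/\int_\Theta\phi(X-\xi)\,d\xi .
$$

Under (K), for $p\ge3$ and $a>0$, we also consider

$$
\delta^{\rm SH}=\Big(1-\frac a{\|\delta^{\rm GB}\|^2}\Big)\delta^{\rm GB},\qquad
\delta^{\rm PP}=\Big(1-\frac a{\|\delta^{\rm GB}\|^2}\Big)_+\delta^{\rm GB}.
$$

The quadratic risk of an estimator $\delta$ is written $R(\theta,\delta)=E\|\delta(X)-\theta\|^2$.

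It was shown in [19] that, under (P), $\delta^{\rm GB}$ is minimax and is dominated by $\delta^{\rm SH}$ for $0<a\le2(p-2)$. In these respects $\delta^{\rm GB}$ behaves like an unrestricted normal observation. How far does the resemblance go? Does it extend from the mean of the loss to its distribution? Does it extend to Baranchik's theorem [2] that a negative shrinkage factor should be replaced by zero? An affirmative answer to the last question was conjectured in [19, Remark 3.3].

Section 2 deals with the distribution of the loss. Under (C), we prove that

$$
E\rho(\|\delta^{\rm GB}-\theta\|^2)\le E\rho(\chi^2_p),\qquad\theta\in\Theta,
$$

for every nondecreasing convex $\rho$. Hartigan's theorem is the case $\rho(s)=s$. Under (K), one estimator is thus minimax for this whole class of losses. On every cone other than $\mathbb R^p$, it is minimax for $\|\delta-\theta\|^\gamma$ if and only if $\gamma\ge2$.

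Sections 3 and 4 treat the conjecture. Section 3 shows that $\delta^{\rm PP}$ dominates $\delta^{\rm SH}$ under (K) when $p\ge p_0$ and $a\ge p-c_0p^{4/5}$, for absolute constants $p_0$ and $c_0$. The classical proof uses the reflection $X\mapsto-X$, which does not preserve the cone. We replace it by three integration-by-parts identities, one of which comes from a differential equation satisfied by $\delta^{\rm GB}$. Section 4 constructs counterexamples of type (P) for every $a$ with $\kappa p\le a\le p-C_\kappa p^{4/5}$, where $\kappa\in(0,1)$ is arbitrary. Hence the conjecture is false, and the exponent $4/5$ cannot be improved. Two lemmas used in the construction are proved in Appendix A.

We have not computed the constants. Apart from the cones in Remark 3.1, we do not decide the positive-part question for $p<p_0$ or for $a=o(p)$. All the results extend, by a linear change of variables, to a known nonsingular covariance matrix and its Mahalanobis norm.

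## 2. Minimaxity

Write $\delta=\delta^{\rm GB}$ and $g(x)=\delta(x)-x$. Then $g=\nabla\log m$ for $m(x)=\int_\Theta\phi(x-\xi)\,d\xi$. Let $\Sigma(x)$ be the posterior covariance matrix. The second part of the following lemma is the geometric step in Hartigan's proof.

**Lemma 2.1.** *Assume* (C).

(i) *The Jacobian matrix of $\delta$ is $\Sigma$, and $0\le\Sigma\le I_p$. The second derivatives of $\delta$ are bounded by a constant depending only on $p$.*

(ii) *For $\theta\in\Theta$ and all $x$,*
$$
\operatorname{tr}\Sigma+g^t(\delta-\theta)\le p. \tag{2.1}
$$
*Equality holds under* (K) *when $\theta=0$.*

**Proof.** The first and second derivatives of $\delta$ are the second and third central moments of the posterior. The posterior is a normal law with identity covariance restricted to a convex set. It therefore satisfies $\operatorname{Var}f\le E\|\nabla f\|^2$ (Brascamp and Lieb [5]). Applying this to centered linear functions and to their squares gives (i).

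By convexity, the integral

$$
\int_{\theta+r(\Theta-\theta)}\phi(x-\xi)\,d\xi=r^p\int_\Theta\phi\big(x-\theta-r(\xi-\theta)\big)\,d\xi
$$

is nondecreasing in $r$. It is constant if $\Theta$ is a cone with vertex $\theta$. Differentiating at $r=1$ gives $E[(\xi-\theta)^t(\xi-x)\mid x]\le p$, with equality for such a cone. This is (ii). □

**Theorem 2.1.** *Assume* (C), *and let $\rho$ be a nondecreasing convex function on $[0,\infty)$. For every $\theta\in\Theta$,*
$$
E\rho(\|\delta^{\rm GB}-\theta\|^2)\le E\rho(\chi_p^2). \tag{2.2}
$$
*Under* (K) *and at $\theta=0$, the inequality holds for every continuous convex $\rho$.*

**Proof.** By monotone approximation and smoothing, we may assume that $\rho$ is smooth and that $\rho'$ and $\rho''$ are bounded. We use the generator form of Stein's method (Barbour [3], Götze [10]). For $Z\sim\mathcal N_p(0,I_p)$, put

$$
U(\|y\|^2)=\int_0^\infty\Big\{E\rho\big(\|e^{-r}y+\sqrt{1-e^{-2r}}\,Z\|^2\big)-E\rho(\chi^2_p)\Big\}\,dr,
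$$

and let $F=2U'$. The Poisson equation for the Ornstein–Uhlenbeck semigroup becomes

$$
(s-p)F(s)-2sF'(s)=\rho(s)-E\rho(\chi_p^2). \tag{2.3}
$$

Let $Y_k$ be $1-e^{-2r}$ times a noncentral $\chi^2_k$ variable with noncentrality $se^{-2r}/(1-e^{-2r})$. Its Poisson mixture representation gives $\partial_sE\rho(Y_k)=e^{-2r}E\rho'(Y_{k+2})$. Therefore

$$
F(s)=2\int_0^\infty e^{-2r}E\rho'(Y_{p+2})\,dr,\qquad F'(s)=2\int_0^\infty e^{-4r}E\rho''(Y_{p+4})\,dr.
$$

Both functions are bounded and $F'\ge0$. If $\rho$ is nondecreasing, then also $F\ge0$.

Now let $y=\delta(X)-\theta$ and $s=\|y\|^2$, so that $X-\theta=y-g$. The Stein identity [17] for the vector field $F(s)y$ gives

$$
E[sF]=E\big[F(\operatorname{tr}\Sigma+g^ty)+2F'y^t\Sigma y\big].
$$

Together with (2.3), this yields

$$
E\rho(\chi_p^2)-E\rho(s)=E\big[F(p-\operatorname{tr}\Sigma-g^ty)\big]+2E\big[F'y^t(I_p-\Sigma)y\big]. \tag{2.4}
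$$

Both assertions follow from Lemma 2.1. □

**Corollary 2.1.** *Assume* (K). *Then $\delta^{\rm GB}$ is minimax for the loss $\rho(\|\delta-\theta\|^2)$ whenever $\rho$ is nondecreasing and convex. If $\Theta\ne\mathbb R^p$ and $0<\gamma<2$, it is not minimax for the loss $\|\delta-\theta\|^\gamma$.*

**Proof.** The minimax value is at least $E\rho(\chi_p^2)$ by a standard argument (see also [15]). Take the uniform prior on a ball of radius $r$ inside $\Theta$ and let $r\to\infty$. The total variation distance between the posterior and $\mathcal N_p(X,I_p)$ tends to zero in probability. By Anderson's inequality [1], the lower limit of the Bayes risks for the loss $\min(\rho,k)$ is at least $E\min(\rho(\chi^2_p),k)$. Letting $k\to\infty$ and using (2.2) proves the first assertion.

For the second, take $\theta=0$ and $\rho(s)=e^{-s}$, so that $F'>0$. Suppose that (2.4) vanishes. Then $\Sigma\delta\equiv\delta$. Along a solution of $dx/dr=\delta(x)$ we have $\delta=e^r\delta(x(0))$, and $g$ is constant. Since $\delta(x(0))$ is interior to $\Theta$, the distance from $x(r)$ to the complement of $\Theta$ tends to infinity, so $g\to0$. Thus $g\equiv0$, which forces $\Theta=\mathbb R^p$.

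Hence (2.2) is strict for $e^{-s}$. The function $-s^{\gamma/2}-\varepsilon e^{-s}$ is convex for small $\varepsilon>0$, so Theorem 2.1 gives $E\|\delta\|^\gamma>E\|X\|^\gamma$ at $\theta=0$. The right side is the constant risk of $X$. □

**Remark 2.1.** Let $q_\alpha$ be the upper $\alpha$ point of $\chi_p^2$, and let $c_\alpha=E[\chi_p^2\mid\chi_p^2>q_\alpha]$. Apply (2.2) to $\rho(s)=(s-q_\alpha)_+$ and use Markov's inequality. It follows that $\{\theta\in\Theta\mid\|\theta-\delta^{\rm GB}\|^2\le c_\alpha\}$ has coverage at least $1-\alpha$ under (C).

## 3. Dominance of the positive-part estimator

From now on we assume (K) and use quadratic loss. Put

$$
s=\|\delta\|^2,\quad t=\theta^t\delta,\quad\tau=\|\theta\|,\quad v=\delta^t\Sigma\delta,\quad u=(a-s)_+,\quad f=u/s.
$$

The estimators $\delta^{\rm SH}$ and $\delta^{\rm PP}$ differ only on $\{s<a\}$, where they equal $-f\delta$ and $0$. Hence

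$$
\Delta=R(\theta,\delta^{\rm SH})-R(\theta,\delta^{\rm PP})=E[f(u+2t)]. \tag{3.1}
$$

Two vectors of a cone can form an obtuse angle, so $t$ can be negative. The following lemma controls it on average.

**Lemma 3.1.** *For $\theta\in\Theta$,*
$$
\theta^tg\ge0,\qquad \frac{s^2}{2p+s}\le v\le s. \tag{3.2}
$$
*If $F=F(s)$ is Lipschitz and piecewise continuously differentiable, then*
$$
E[Ft]=E\big[F(\tau^2+\theta^tg)+2F'\theta^t\Sigma\delta\big], \tag{3.3}
$$
$$
E[F(p-s+t)]=-2E[F'v], \tag{3.4}
$$
$$
E[F(\delta-2\Sigma\delta+\Sigma\theta)]=-2E[F'\Sigma^2\delta]. \tag{3.5}
$$
*Moreover, $E[s^{-k}]<\infty$ for $0<2k<p$.*

**Proof.** Equality in (2.1) at the vertex reads

$$
\operatorname{tr}\Sigma+s-x^t\delta=p. \tag{3.6}
$$

Comparing this with (2.1) gives $\theta^tg\ge0$.

Let $T=\xi^t(\xi-x)-p$. Dilation of the cone shows that $E[\psi T\mid x]=kE[\psi\mid x]$ for every polynomial $\psi(\xi)$ homogeneous of degree $k$. Consequently

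$$
E[T\mid x]=0,\qquad E[\xi T\mid x]=\delta,\qquad E[T^2\mid x]=p+s+\operatorname{tr}\Sigma\le2p+s.
$$

Schwarz's inequality for $\delta^t\xi$ and $T$ gives the lower bound for $v$. The upper bound follows from $\Sigma\le I_p$.

Since $\nabla s=2\Sigma\delta$, the Stein identity for $F\theta$ gives (3.3). The Stein identity for $F\delta$, combined with (3.6), gives (3.4).

Let $\mathcal L=\sum_i\partial_i^2-(x-\theta)^t\nabla$. Taking the gradient of (3.6) gives, componentwise,

$$
\mathcal L\delta=\delta-2\Sigma\delta+\Sigma\theta .
$$

Gaussian integration by parts gives $E[F\mathcal L\delta]=-E[\Sigma\nabla F]$, which is (3.5).

Finally, (3.4) with $F=(s+\varepsilon)^{-k}$ yields $(p-2k)E[F]\le E[F(s+\tau\sqrt s)]$. The part of the right side where $s+\tau\sqrt s\le(p-2k)/2$ can be absorbed on the left. The remaining part is bounded as $\varepsilon\to0$. □

For $p\ge5$, truncation near $s=0$ and dominated convergence extend (3.3) to $F=f$. They also extend (3.4) to $F=f$ and to $F=(s^{-3/2}-1)_+$. Since $|t|\le\tau\sqrt s$, the last choice gives

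$$
(p-4)E[s^{-3/2};s<1]\le(p-1+\tau)E[s^{-1};s<1].
$$

Thus, for $p\ge8$,

$$
E[s^{-3/2};s<1]\le2(1+\tau/p)\,E[s^{-1};s<1]. \tag{3.7}
$$

**Theorem 3.1.** *There are absolute constants $c_0>0$ and $p_0$ with the following property. If $p\ge p_0$ and $a\ge p-c_0p^{4/5}$, then for every cone satisfying* (K),
$$
R(\theta,\delta^{\rm PP})<R(\theta,\delta^{\rm SH})\qquad\text{for all }\theta\in\Theta .
$$

**Proof.** We take $p_0$ so large that $a\ge0.9p$, and put $\nu=p-a$. The map $\delta$ is the mean map of a regular exponential family, so its range is the interior of $\Theta$ [6, Theorem 3.6]. In particular $P(s<a)>0$. We distinguish two cases.

*Case 1: $\tau\sqrt a\ge16\nu$.* Define $\varepsilon\in[0,1)$ and $\omega$ by

$$
(1-\varepsilon)\tau=\frac{\varepsilon\sqrt a}2,\qquad\omega=(1-\varepsilon)\tau^2=\frac{\varepsilon\tau\sqrt a}2=\frac{a\varepsilon^2}{4(1-\varepsilon)}.
$$

Evaluate the fraction $1-\varepsilon$ of $E[ft]$ by (3.3), and the fraction $\varepsilon$ by (3.4). On $\{s<a\}$ we have $f'=-a/s^2$. Using $\theta^tg\ge0$ and $|\theta^t\Sigma\delta|\le\tau\sqrt v$, we obtain

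$$
\Delta\ge E\Big[\frac1s\Big\{u\Gamma+\frac{4a\varepsilon}s\sqrt v\Big(\sqrt v-\frac{\sqrt a}2\Big)\Big\};\ s<a\Big], \tag{3.8}
$$

where $\Gamma=2\omega+(1-2\varepsilon)u-2\varepsilon\nu$. We claim that

$$
\Gamma\ge\omega/4+u/96. \tag{3.9}
$$

The assumption of this case gives $2\varepsilon\nu\le\omega/4$, which proves (3.9) for $\varepsilon\le1/4$. For $\varepsilon\ge1/4$ we have $\omega\ge a/48$. We also have $\omega\ge a(2\varepsilon-1)$, since this is equivalent to $(3\varepsilon-2)^2\ge0$. Hence $2\omega+(1-2\varepsilon)u\ge\omega\ge\omega/2+u/96$, and (3.9) follows again.

On $\{0.9a\le s<a\}$, (3.2) gives $v\ge a/4$, so the integrand in (3.8) is positive. On $\{s<0.9a\}$, the first term in braces is at least $0.1a(\omega/4+a/960)$, and the second is at least $-2\varepsilon a^{3/2}s^{-1/2}$. By (3.7), this event contributes at least

$$
\big\{0.1a(\omega/4+a/960)-4a^{3/2}-8a\omega/p\big\}\,E[s^{-1};s<0.9a].
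$$

This is nonnegative for large $p$. Therefore $\Delta>0$.

*Case 2: $\tau\sqrt a<16\nu$.* Put $\mu=c_0p^{-1/5}$. We take $p_0$ so large, depending on $c_0$, that $\mu$ is small and $\mu^2p\ge1$. The letter $C$ denotes absolute constants that do not depend on $c_0$. In this case

$$
0<\nu\le\mu p,\qquad\tau\le C\mu\sqrt p,\qquad |t|\le16\mu p\ \text{ on }\{s<a\}.
$$

Let $M_k=E[u^k;s<a]$. We have $af=u+u^2/s$. If $s<a$ and $u+2t<0$, then $u\le32\mu p$ and $|u+2t|\le s/2$. Hence

$$
a\Delta\ge M_2/2+2E[ut]. \tag{3.10}
$$

Let $G=1-e^{-u}$ and $J=e^{-u}I(s<a)$. As functions of $s$, they satisfy $(u-G)'=-G$ and $G'=-J$. Apply (3.3) with $F=u-G\ge0$. Apply (3.5) with $F=G$ and take the inner product with $\theta$. When the two identities are added, the terms in $\theta^t\Sigma\delta$ cancel:

$$
\begin{aligned}
E[ut]&=E\big[(u-G)(\tau^2+\theta^tg)-G\,\theta^t\Sigma\theta+2J\,\theta^t\Sigma^2\delta\big]\\
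&\ge\tau^2(M_1-2M_0)-2\tau\sqrt p\,E[J].
\end{aligned} \tag{3.11}
$$

It remains to bound $M_0$ and $E[J]$. Taking $F=u$ and $F=G$ in (3.4) gives

$$
2E[v;s<a]\le17\mu pM_1+M_2,\qquad 2E[Jv]\le17\mu pM_0+M_1 .
$$

By (3.2), $v\ge p/20$ when $s\ge a/2$. Also $P(s<a/2)\le4M_2/a^2$. It follows that

$$
M_0\le C(\mu M_1+M_2/p),\qquad E[J]\le C(\mu^2M_1+\mu M_2/p). \tag{3.12}
$$

The first bound and $M_1^2\le M_0M_2$ imply $M_1\le C\mu M_2$. Substituting (3.12) into (3.11), we get

$$
\begin{aligned}
E[ut]&\ge\big(\tau^2/2-C\tau\sqrt p\,\mu^2\big)M_1-C\mu^2M_2\\
&\ge-Cp\mu^4M_1-C\mu^2M_2\ \ge\ -C(p\mu^5+\mu^2)M_2 .
\end{aligned}
$$

Since $p\mu^5=c_0^5$, the right side of (3.10) is positive when $c_0$ is small and $p_0$ is large. □

**Remark 3.1.** For some cones no condition on $p\ge3$ or $a>0$ is needed. Suppose that $\Theta$ is the orthogonal sum of a subspace $L$ and a cone $K$ in which all inner products are nonnegative. Then $t\ge\theta_L^tX_L$, and the reflection $X_L\mapsto-X_L$ shows that $E[f\,\theta_L^tX_L]\ge0$. So $\Delta>0$. Under (P), the condition says that $(RR^t)^{-1}$ has nonnegative entries. It holds for the positive orthant and the simple order.

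**Remark 3.2.** Let $F=\min(1,a/s)$ with $0<a\le2(p-2)$. Then (3.4) gives

$$
R(\theta,\delta^{\rm PP})-R(\theta,\delta^{\rm GB})\le E\big[F\{sF-2(p-2)\}\big]<0.
$$

Thus $\delta^{\rm PP}$ dominates $\delta^{\rm GB}$ on every cone, including those of the next section.

## 4. Failure of the positive-part rule

We look for a cone on which the rare event $\{s<a\}$ occurs mainly when $\delta^{\rm GB}$ points away from $\theta$. The construction joins many copies of a fixed cone by one further inequality.

A cone $K\subset\mathbb R^d$ is simplicial if it is defined by $d$ linearly independent homogeneous inequalities. Let $h$ and $H$ be the posterior mean and covariance under the uniform prior on $K$. For $\mu\ge0$, let $Q_\mu$ be the law on $\mathbb R^d$ with density proportional to $\phi(x)\exp(-\mu\|h(x)\|^2/2)$. Its expectation is written $E_\mu$.

**Lemma 4.1.** *For every $\mu_0>0$ there are a dimension $d$, a simplicial cone $K\subset\mathbb R^d$ and a constant $C$ with the following property. For all $\mu\in(0,\mu_0]$ and $b,M>0$, there is $\alpha\in\mathbb R^d$ with*
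$$
\alpha^tE_\mu[h]=b,\qquad\alpha^tE_\mu[Hh]=-M,\qquad\|\alpha\|\le C(b+M)/\mu .
$$

The proof is given in Section A.1. For $\beta\in\mathbb R^d$ and $p=1+nd+p'$, define

$$
\Theta=\Big\{(\xi_0,\xi_1,\dots,\xi_n,\xi')\in\mathbb R\times K^n\times\mathbb R^{p'}\ \Big|\ \xi_0+\sum_{i=1}^n\beta^t\xi_i\ge0\Big\}. \tag{4.1}
$$

The $nd+1$ defining inequalities are linearly independent, so $\Theta$ is of type (P). Partition $X=(X_0,X_1,\dots,X_n,X')$ in the same way. Then $\delta^{\rm GB}=(\delta_0,\delta_1,\dots,\delta_n,X')$, where $\delta_0,\dots,\delta_n$ do not depend on $X'$. With sums over $1\le i\le n$, put

$$
S=\sum\beta^th(X_i),\qquad A=\sum\beta^tH(X_i)h(X_i),\qquad V=\frac1n\sum\big(1+\|h(X_i)\|\big),
$$

$$
s_0=\sum\|h(X_i)\|^2,\qquad s_1=\delta_0^2+\sum\|\delta_i\|^2,\qquad\lambda=\delta_0-X_0,\qquad\eta^2=n\|\beta\|^2 .
$$

**Lemma 4.2.** *Let $\eta\le1$ and $Y=\max(0,-X_0-S)$. Then $\lambda>0$ and*
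$$
\frac{Y-\eta^2}{1+\eta^2}\le\lambda\le Y+2, \tag{4.2}
$$
$$
|s_1-s_0-\delta_0^2-2\lambda A|\le C\eta^2(1+\lambda^2)V, \tag{4.3}
$$
*where $C$ depends only on $d$.*

The proof is given in Section A.2. The two lemmas display the mechanism. If $S>0>A$, a very negative $X_0$ makes $\delta_0$ negative and at the same time reduces $\|\delta^{\rm GB}\|^2$.

**Theorem 4.1.** *For every $\kappa\in(0,1)$ there is a constant $C_\kappa$ with the following property. If $\kappa p\le a\le p-C_\kappa p^{4/5}$, then there are a cone $\Theta\subset\mathbb R^p$ of type* (P) *and a mean $\theta\in\Theta$ such that*
$$
R(\theta,\delta^{\rm PP})>R(\theta,\delta^{\rm SH}).
$$

**Proof.** Take $K$ from Lemma 4.1 with $\mu_0=4/\kappa^2$. Put $n=\lfloor p/(2d)\rfloor$ and $p'=p-1-nd$. Positive constants $c$ and $C$ depend only on $\kappa$.

*Step 1: Choice of the parameters.* Let $\sigma(\mu)=E_\mu\|h\|^2$. Apply (3.4) to the cone $K$, with mean zero and $F=e^{-\mu s/2}$. This gives $d-\sigma=\mu E_\mu[h^tHh]$. By (3.2) and Jensen's inequality,

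$$
\frac d{1+\mu}\le\sigma(\mu)\le d\min\big(1,\sqrt{3/\mu}\big).
$$

The continuous function $n\sigma(\mu)+p'/(1+\mu)$ therefore equals $p-1$ at $0$ and is less than $\kappa p$ at $\mu_0$. Choose $\mu\in(0,\mu_0)$ with

$$
n\sigma+p'/(1+\mu)=a,\qquad\sigma=\sigma(\mu). \tag{4.4}
$$

Then $a\ge(p-1)/(1+\mu)$. So $p\mu^5$, and with it $p$, can be made as large as we please by increasing $C_\kappa$.

Fix $L\ge40$ with $2\mu_0/L^2\le0.05$. Let $B$ be a large constant depending on $\kappa$, and put

$$
N=B/\sqrt\mu,\qquad b=N/L,\qquad M=N/\mu .
$$

The constants $c$ and $C$ will not depend on $B$. Since $\mu\le\mu_0$, both $N$ and $b$ are large when $B$ is large. Take $\alpha$ from Lemma 4.1, let $\beta=\alpha/n$ in (4.1), and let $\theta=(b,0,\dots,0)\in\Theta$. Thus $t=b\delta_0$.

The symbol $o(\cdot)$ refers to $p\mu^5\to\infty$ with $\kappa$ and $B$ fixed, uniformly in $\mu\le\mu_0$. We have

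$$
\eta^2\le\frac{CB^2}{p\mu^5}=o(1),\qquad \frac{N^2}\mu=o(\sqrt p),\qquad N\sqrt p=o(\mu p). \tag{4.5}
$$

*Step 2: Change of measure.* Let $Q$ be the law under which $X_0\sim\mathcal N(b,1)$ and $X_1,\dots,X_n\sim Q_\mu$ are independent. Let $k$ be the density of $\chi^2_{p'}/(1+\mu)$. Integrating out $X'$ in (3.1) shows that $\Delta$ is a positive multiple of $E_Q[W\Lambda]$, where

$$
W=e^{-\mu(s_1-s_0)/2},\qquad\Lambda=\int_0^au(u+2t)e^{-\mu u/2}\,\frac{k(a-s_1-u)}{a-u}\,du .
$$

Put $U=p^{-3/2}\mu^{-3}$. Since $k(y)/y\le Cp^{-3/2}$,

$$
\Lambda\le CU(1+\mu b|\delta_0|). \tag{4.6}
$$

We next find where $\Lambda$ is negative. With $y=a-s_1-u>0$, the logarithmic derivative of $u\mapsto e^{-\mu u/4}k(y)/(a-u)$ is at most

$$
\frac{2+\mu}4-\frac{p'-4}{2y}.
$$

By (4.4), this is nonpositive for all $u\ge0$ if $s_1\ge n\sigma-c_1\mu p$, for a suitable $c_1=c_1(\kappa)>0$. The density proportional to $ue^{-\mu u/2}k(y)/(a-u)$ then has mean at most $8/\mu$, the mean of the density proportional to $ue^{-\mu u/4}$. If also $\delta_0\le-b/2$ and $B\ge3L$, then $8/\mu+2t\le-1/\mu$. Hence

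$$
\Lambda\le0\qquad\text{if }\ \delta_0\le-b/2\ \text{ and }\ s_1\ge n\sigma-c_1\mu p. \tag{4.7}
$$

If moreover $|s_1-n\sigma|\le C\sqrt p$, then $k(y)\ge c/\sqrt p$ for $0\le u\le1/\mu$. Therefore

$$
\Lambda\le-cU\qquad\text{if }\ \delta_0\le-b/2\ \text{ and }\ |s_1-n\sigma|\le C\sqrt p. \tag{4.8}
$$

We record some bounds under $Q$. By (3.6) at $x=0$ and Lemma 2.1, $\|h(x)\|\le\sqrt d+\|x\|$. By Jensen's inequality, the normalizing constant of $Q_\mu$ is at least $e^{-\mu_0d/2}$. So $h(X_i)$ and $H(X_i)h(X_i)$ are sub-Gaussian, uniformly in $\mu$. Since $E_QS=b$ and $E_QA=-M$, the variable

$$
T=|X_0-b|+\big(|S-b|+|A+M|\big)/\eta
$$

satisfies $E_Qe^{cT^2}\le C$. By (4.2), $\lambda\le T+2$.

Finally, choose $V_0=V_0(\kappa)$ so large that $Q(V>V_0)\le0.1$ and, under the original normal law, $E[V;V>V_0]\le e^{-\mu_0dn}$. This is possible by Chernoff's bound.

*Step 3: The negative contribution.* Consider the event on which

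$$
|X_0-b+N|\le1,\quad|S-b|\le1,\quad|A+M|\le1,\quad V\le V_0,\quad|s_0-n\sigma|\le C\sqrt n .
$$

By independence and Chebyshev's inequality, its $Q$-probability is at least $ce^{-N^2/2}$. On this event, (4.2) gives $|\lambda-(N-2b)|\le4+o(N)$. Hence, for large $B$,

$$
0.9N\le\lambda\le N,\qquad-2b\le\delta_0\le-b/2 .
$$

By (4.3) and (4.5), $|s_1-s_0|=o(\sqrt p)$, so (4.8) applies. Also, by (4.3),

$$
\log W\ge-2\mu_0b^2+\lambda(N-\mu_0)-o(N^2)\ge0.8N^2 .
$$

This event therefore contributes at most $-cUe^{0.3N^2}$ to $E_Q[W\Lambda]$.

*Step 4: The positive contribution.* We bound $E_Q[W\Lambda_+]$ on three regions.

On $\{V>V_0\}$, use $W\le e^{\mu s_0/2}$. This factor converts $Q$ back to the normal law, at a cost of at most $e^{\mu_0dn/2}$. We have $|S|\le\|\alpha\|V$, and both $b$ and $\|\alpha\|$ are at most $\sqrt p$. So (4.2) and (4.6) give $\Lambda\le CUp(V+|X_0-b|)$. The region contributes at most $CUpe^{-\mu_0dn/2}\le CU$.

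On $\{V\le V_0\}$, (4.3) and (4.6) give

$$
\log W\le N\lambda+\mu_0\eta\lambda T+C\eta^2(1+\lambda^2),\qquad\Lambda\le CUN^2(1+T). \tag{4.9}
$$

In particular, $E_Q[W^4;V\le V_0]\le Ce^{CN^2}$. For a constant $D$, let

$$
\mathcal B=\{T>DN\}\cup\{|s_0-n\sigma|>DN\sqrt n\}.
$$

Since $N=o(\sqrt n)$, Bernstein's inequality gives $Q(\mathcal B)\le Ce^{-cD^2N^2}$. By Hölder's inequality, we can fix $D=D(\kappa)$ so that $\mathcal B\cap\{V\le V_0\}$ contributes at most $CU$.

On the remaining region, (4.3) and (4.5) give $S\ge3b/4$ and $|s_1-n\sigma|=o(\mu p)$. By (4.7), $\Lambda>0$ requires $\delta_0>-b/2$. This forces $X_0+S>0$, since otherwise (4.2) would give $\delta_0\le-S+2\le-b/2$. Then $\lambda\le2$, and (4.9) gives $\log W\le3N$. The region contributes at most $CUN^2e^{3N}$.

Combining Steps 3 and 4, we obtain

$$
E_Q[W\Lambda]\le U\big(-ce^{0.3N^2}+CN^2e^{3N}\big).
$$

Since $N\ge B/\sqrt{\mu_0}$, the right side is negative for large $B$. Fix such a $B$, and then take $C_\kappa$ large enough for the estimates that rest on (4.5). This gives $\Delta<0$. □

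**Remark 4.1.** The exponent $4/5$ has the same source in Theorems 3.1 and 4.1. By (3.5), every cone satisfies $E[\Sigma\delta]=E[\delta]/2$ at its vertex. Identity (3.5) produces the cancellation in (3.11). It also makes the two vectors in Lemma 4.1 parallel at $\mu=0$, which accounts for the factor $1/\mu$ in that lemma.

## Appendix A. Proofs

### A.1. Proof of Lemma 4.1

For a cone and a unit vector $e$, put $m_j=e^tE_\mu[H^jh]$ for $j=0,1,2$. Identity (3.5), with mean zero and $F=e^{-\mu s/2}$, gives $m_0=2m_1+\mu m_2$. If $m_0>0$, then $r=m_1/m_0$ and $\gamma=m_2/m_0-r^2$ satisfy

$$
2r+\mu r^2=1-\mu\gamma. \tag{A.1}
$$

We shall find two cones with different values of $\gamma$.

For the half-line $[0,\infty)$ and $e=1$, the number $\gamma$ is the variance of the nonconstant function $H$ under the law proportional to $h\,dQ_\mu$. By continuity, there is $\gamma_0>0$ such that $\gamma\ge2\gamma_0$ for all $\mu\in[0,\mu_0]$.

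Next let $h_q(x)$ and $H_q(x)$ be the mean and variance of the density proportional to $z^{q-1}\phi(z-x)$ on $z>0$. Put $j(y)=(y+\sqrt{y^2+4})/2$. As $q\to\infty$, Laplace's method gives, locally uniformly in $y$,

$$
\frac{h_q(y\sqrt q)}{\sqrt q}\to j(y),\qquad H_q(y\sqrt q)\to\frac{j(y)^2}{1+j(y)^2}.
$$

Moreover $0\le H_q\le1$ and $0<h_q(x)\le\sqrt q+|x|$.

Consider the law with density proportional to $h_qe^{-\mu h_q^2/2}\phi$. Under it, $y=x/\sqrt q$ concentrates at the minimizer of the strongly convex function $y^2+\mu j(y)^2$, uniformly in $\mu\in[0,\mu_0]$. We can therefore fix $q$ so that the variance of $H_q$ under this law is at most $\gamma_0/2$ for all such $\mu$.

Let $\Omega\subset\mathbb R^{q-1}$ be a nondegenerate simplex, and consider the simplicial cone

$$
K_\varepsilon=\{(z,\varepsilon z\omega)\mid z\ge0,\ \omega\in\Omega\}\subset\mathbb R^q.
$$

Let $e$ be the first coordinate vector. In the coordinates $(z,\omega)$, Lebesgue measure is proportional to $z^{q-1}dz\,d\omega$. Hence, as $\varepsilon\to0$, the posterior mean and covariance converge pointwise to $h_q(x_1)e$ and $H_q(x_1)ee^t$. Their norms are bounded by $\sqrt q+\|x\|$ and $1$. By dominated convergence, the quantities $m_j'$ belonging to $K_\varepsilon$ converge uniformly in $\mu\in[0,\mu_0]$. So we can fix $\varepsilon$ such that $m_0'$ is bounded away from zero, $|r'|\le2$ and $\gamma'\le\gamma_0$.

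Subtracting the two versions of (A.1) gives

$$
(r'-r)\{2+\mu(r+r')\}=\mu(\gamma-\gamma')\ge\mu\gamma_0,
$$

so $|r'-r|\ge c\mu$. Take $K=[0,\infty)\times K_\varepsilon$. Its tilted law is the product of the tilted laws of the two factors. For $\alpha=(\alpha_1,\alpha_2e)$, the two required equations form a linear system with bounded coefficients. Its determinant is $m_0m_0'(r'-r)$, which is at least $c\mu$ in absolute value. The lemma follows. □

### A.2. Proof of Lemma 4.2

Let $Z=\sum\beta^t\xi_i$, and let $\Phi$ be the standard normal distribution function. After $\xi_0$ is integrated out, the posterior of $(\xi_1,\dots,\xi_n)$ is the product of the posteriors for $K$, reweighted by $\Phi(X_0+Z)$. With $\ell=\log\Phi$, we have

$$
\lambda=E[\ell'(X_0+Z)\mid X]>0.
$$

We shall use the elementary bounds $-1\le\ell''\le0$ and $(-y)_+\le\ell'(y)\le(-y)_++1$.

We isolate one block at a time, as in the cavity method [18]. The marginal posterior $\pi_i$ of $\xi_i$ has density on $K$ proportional to

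$$
\phi(X_i-\xi_i)\exp\ell_i(\beta^t\xi_i),\qquad\ell_i(r)=\log E\,\Phi\Big(X_0+\sum_{j\ne i}\beta^t\xi_j+r\Big).
$$

The last expectation is taken under the product posterior. The function $\ell_i$ is concave, because marginals of log-concave functions are log-concave [5]. Also $\ell_i''\ge-1$, because mixtures of log-convex functions are log-convex. Thus $\ell_i'$ is $1$-Lipschitz. Under $\pi_i$, the variable $\ell_i'(\beta^t\xi_i)$ has mean $\lambda$, and its variance is at most $\|\beta\|^2$ by Lemma 2.1.

Let $\pi_i^*$ be $\mathcal N_d(X_i+\lambda\beta,I_d)$ restricted to $K$. This measure satisfies the transportation and logarithmic Sobolev inequalities with the Gaussian constants [4]. In terms of the quadratic Wasserstein distance $\mathcal W_2$, they give

$$
\mathcal W_2(\pi_i,\pi_i^*)^2\le2\,\mathrm{KL}(\pi_i\|\pi_i^*)\le\int\Big\|\nabla\log\frac{d\pi_i}{d\pi_i^*}\Big\|^2d\pi_i .
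$$

The gradient equals $(\ell_i'-\lambda)\beta$, so the last integral is at most $\|\beta\|^4$. Comparing the means of the two measures gives

$$
\|\delta_i-h(X_i+\lambda\beta)\|\le\|\beta\|^2 .
$$

Put $e_i=\delta_i-h(X_i)$. By Lemma 2.1(i),

$$
\|e_i\|\le\lambda\|\beta\|+\|\beta\|^2,\qquad\|e_i-\lambda H(X_i)\beta\|\le C(1+\lambda^2)\|\beta\|^2. \tag{A.2}
$$

Since $s_1-s_0-\delta_0^2=2\sum h(X_i)^te_i+\sum\|e_i\|^2$, this proves (4.3).

Reweighting by an increasing function of $Z$ cannot decrease the mean of $Z$. Together with (A.2), this gives

$$
S\le E[Z\mid X]\le S+\eta^2(\lambda+1).
$$

Also $\operatorname{Var}(Z\mid X)\le\eta^2$ by Lemma 2.1. The bounds on $\ell'$ now yield

$$
Y-\eta^2(\lambda+1)\le\lambda\le Y+\eta+1,
$$

which implies (4.2). □
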